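# The partial correlation C-vine of a uniformly distributed positive correlation matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d\times d$ correlation matrix is drawn uniformly from those whose entries are all positive, and the marginal distributions of its C-vine partial correlations are determined as $d\to\infty$. Uniformly over the tree level $\ell$, they are asymptotically Beta on $(-1,1)$ in Kolmogorov distance. The Beta distribution has parameter sum $d-\ell+1$ and mean $\rho/\{1+(\ell-1)\rho\}$, where $\rho=\{d^{-1}\log(d/2\pi)\}^{1/2}$. Negative partial correlations therefore become common at tree levels of order $\sqrt d$. The matrix is close in Frobenius norm to an unrestricted uniform correlation matrix with $\rho$ added to every entry, and its smallest entry is asymptotically exponential. The proofs rest on a formula for the log-volume of the positive correlation matrices with error $O(d\log^4d)$.

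*MSC:* primary 62H20; secondary 60B20, 62E20.

*Keywords:* Beta distribution; Log-concavity; Partial correlation vine; Relative entropy.

## 1. Introduction

Write $\mathcal R_d$ for the set of positive definite $d\times d$ correlation matrices, a convex set of dimension $N=d(d-1)/2$. Write $\mathcal R_d^+$ for the subset with positive entries. Under the uniform distribution on $\mathcal R_d$, the C-vine partial correlations $R_{\ell j;1\ldots\ell-1}$, $\ell<j$, are independent. Those in tree $\ell$ are Beta on $(-1,1)$ with both parameters equal to $(d-\ell+1)/2$; see [1,2].

Joe and Kurowicka [3] construct C-vine generators for $\mathcal R_d^+$ and use the uniform distribution on that set as a benchmark. They study it by rejection sampling, up to $d=8$ for correlations and $d=6$ for partial correlations. They find that asymmetric Beta distributions fit well, with means that decrease in both $d$ and $\ell$.

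This article asks what the vine of a uniform matrix in $\mathcal R_d^+$ looks like for large $d$, and how far down the trees the positivity of the correlations is felt. Let $\phi,\Phi$ be the standard normal density and distribution function, and put

$$t=\sqrt{\log(d/2\pi)},\qquad \rho=\frac{t}{\sqrt d},\qquad \mu_\ell=\frac{\rho}{1+(\ell-1)\rho}.$$

For $R$ uniform on $\mathcal R_d^+$ and $d\to\infty$, the following are proved.

(a) Uniformly over all trees, the Kolmogorov distance between the law of $R_{\ell j;1\ldots\ell-1}$ and the Beta law on $(-1,1)$ with mean $\mu_\ell$ and parameter sum $d-\ell+1$ tends to zero. If $\ell/\sqrt d\to x\in[0,\infty]$, the probability of a negative value tends to $\Phi(-1/x)$ (Theorem 3).

(b) There is a coupling with $Q$ uniform on $\mathcal R_d$ such that $\mathrm E\|R-\rho J-Q\|_F=O(d^{1/4}\log^{9/4}d)$, where $J$ is the matrix of ones. For comparison, $\|Q-I\|_F$ has order $\sqrt d$. Each correlation is asymptotically normal with centre $\rho$ and standard deviation $d^{-1/2}$ (Theorem 2).

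(c) The density of a correlation at $0$ tends to $1$, and $N\min_{i<j}R_{ij}$ has a standard exponential limit (Proposition 2).

(d) The fraction $p_d=\mathrm{vol}(\mathcal R_d^+)/\mathrm{vol}(\mathcal R_d)$ satisfies $\log p_d=-N\{\rho-\log\Phi(t)\}+O(d\log^4d)$ (Theorem 1).

For the unrestricted uniform distribution, limit theorems on entries and eigenvalues are given in [4]. For $\mathcal R_d^+$, the closest earlier work is that of Deka, Luo and Wu [5] on complete random geometric graphs. Their Theorem 2.1 implies that $-\log p_d$ lies between two constant multiples of $d^{3/2}\sqrt{\log d}$. Their lower bound on the probability gives all vectors a common bias, and that idea is also used in Section 3.1. Such bounds do not identify the conditional distribution, because an extra factor that moves every correlation by one standard deviation costs only order $d^{3/2}$ in log-probability. The error in (d) is much smaller, and (a) and (b) are obtained mainly from the nonnegative remainder terms in its proof.

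Section 2 has notation and tools, and Section 3 has the volume formula. Section 4 treats the correlations and Section 5 the partial correlations. Section 6 is a discussion. Two inequalities for normal vectors are proved in the Appendix.

## 2. Representation by normal vectors

This section sets up the representation and the inequalities that are used later. Throughout, $d$ is sufficiently large, $n=d+1$ and $L=\log d$. The letters $c,C$ denote positive absolute constants. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. The standard normal law on $\mathbb R^n$ is $\gamma$, and $\mathrm{KL}$ denotes relative entropy.

### 2.1. Gram matrices

The Gram matrix of $d$ independent uniform unit vectors in $\mathbb R^{d+1}$ is uniform on $\mathcal R_d$; see [4, Proposition 4]. Let $X_1,\ldots,X_d$ have the law $\gamma^{\otimes d}$ conditioned on all inner products being positive, and let $U_i=X_i/|X_i|$. Then $R=(\langle U_i,U_j\rangle)$ is uniform on $\mathcal R_d^+$.

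The $X_i$ are exchangeable, and $X_1\sim\gamma$. Their lengths are independent $\chi_n$ variables, independent of the $U_i$. The relative entropy of $(X_1,\ldots,X_d)$ with respect to $\gamma^{\otimes d}$ is

$$h=-\log p_d.$$

If $\Pi$ is the orthogonal projection onto $\{X_1,\ldots,X_k\}^\perp$, then $R_{ij;1\ldots k}$ is the cosine of the angle between $\Pi X_i$ and $\Pi X_j$.

Put $\bar\rho=\mathrm E R_{12}$, $F_0=0$, $F_k=\sqrt d\,k^{-1}\sum_{i\le k}U_i$ and $F=F_d$. By exchangeability, for $k\ge1$,

$$\mathrm E|F_k|^2\le d\bar\rho+\frac dk,\qquad \mathrm E|F_k-F|^2=(1-\bar\rho)\frac{d-k}{k}.\tag{1}$$

### 2.2. Standard facts

A law is called *strongly log-concave* if it has a log-concave density with respect to a standard normal law.

**(F1)** Marginals of log-concave functions are log-concave [6].

**(F2)** Let $y$ have a strongly log-concave law $\pi$. For every unit vector $u$, $\mathrm{Var}\langle u,y\rangle\le1$ [7]. Applying this to exponential tilts gives $\mathrm E e^{\theta\langle u,y-\mathrm Ey\rangle}\le e^{\theta^2/2}$ for all $\theta$. Any $x\sim\nu$ can be coupled with $y$ so that $\mathrm E|x-y|^2\le2\,\mathrm{KL}(\nu\|\pi)$ [8,9]. Optimal couplings can be chosen measurably in a parameter [10, Corollary 5.22].

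**(F3)** A real random variable $Z$ with a log-concave density satisfies $\|Z\|_q\le Cq\,\mathrm E|Z|$ for $q\ge1$ [11].

**(F4)** If an $m\times(m+1)$ random matrix $M$ satisfies $\mathrm Ee^{\theta u^\top Mv}\le e^{\theta^2/2}$ for all $\theta$ and all unit vectors $u,v$, the usual net argument gives $\mathrm E\|M\|^2\le Cm$. The extreme singular values of a $k\times n$ standard normal matrix with $k=o(n)$ are $\sqrt n\{1+o_P(1)\}$. See [12, Sections 4.4 and 4.6].

### 2.3. Two inequalities for normal vectors

Let $\psi=-\log\Phi$ and $\lambda=\phi/\Phi=-\psi'$. Then $\psi''(x)=\lambda(x)\{x+\lambda(x)\}\in(0,1)$, and $x+\lambda(x)$ increases from $0$ to $\infty$. Since $\phi(t)=d^{-1/2}$, we have $\lambda(t)=d^{-1/2}+O(d^{-1})$. For $|x-t|\le1/t$,

$$\lambda(x)\le3d^{-1/2},\qquad \psi(x)\le \frac{C}{t\sqrt d},\qquad c\rho\le\psi''(x)\le C\rho.\tag{2}$$

Define $g_r(x)=e^{-\lambda(r)x}\,1(x>0)$. In both lemmas, $Z$ is a centred normal vector whose covariance is a nonsingular $k\times k$ correlation matrix $S$.

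**Lemma 1.** *For every real $r$, $\Pr\{Z_i\le r+\lambda(r)\text{ for all }i\}\ge\Phi(r)^k$.*

**Lemma 2.** *Suppose that $k\le d$, $\epsilon\ge d^{-1/2}$, $|S_{ij}|\le\epsilon$ for $i\ne j$, and $\lambda(r_i)\le3d^{-1/2}$ for all $i$. Then for every $x\in\mathbb R^k$,*

$$\log\mathrm E\prod_{i=1}^k g_{r_i}(x_i+Z_i)\le-\sum_{i=1}^k\{\psi(r_i)+\lambda(r_i)r_i\}+C\epsilon^2dL.$$

Lemma 1 is a one-sided relative of Šidák's inequality [13], and no novelty is claimed for it. It is close to the centred Gaussian correlation inequality of [14] and to the product inequality that Mulgund [15] applies to truncated exponentials. Lemma 2 is a bound in the opposite direction. It needs no separate assumption on $\|S\|$, which matters because $R$ has a large eigenvalue.

## 3. The volume of $\mathcal R_d^+$

In this section $h$ is compared with

$$H=N\{\rho+\psi(t)\}.$$

The first term is the cost of shifting every correlation by $\rho$. The second is the cost of excluding the entries that would remain negative after the shift.

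### 3.1. Lower bound

For $Q$ uniform on $\mathcal R_d$, let $V(x)=\Pr(\min_{i<j}Q_{ij}>-x)$, so that $V(0)=p_d$.

**Proposition 1.** *There is $\tau=\rho+O(L/d)$ such that $V(\tau)\ge2^{-d}\Phi(t)^N$. Consequently $h\le H+CdL\le Cd^{3/2}L^{1/2}$.*

**Proof.** Fix linearly independent unit vectors $u_1,\ldots,u_k$ with $k<d$. Put

$$K_s=\{y:\langle y,u_i\rangle>-s\text{ for }i\le k\},\qquad \Theta(s)=\log\gamma(K_s).$$

By (F1), $\Theta$ is concave. Take $s=t+\lambda(t)$ and $s'=t'+\lambda(t')$, where $t'=t-1/t$. By (2), $s-s'\ge1/(2t)$. Lemma 1 gives

$$\Theta(s)\ge-k\psi(t),\qquad \Theta'(s)\le-2t\,\Theta(s')\le C\sqrt d.$$

Let $y$ have the law $\gamma$ conditioned on $K_s$. Since $K_s=sK_1$, differentiation after rescaling gives $s\Theta'(s)=n-\mathrm E|y|^2$. Since $K_s$ is star-shaped about $0$, $|y|^2$ is stochastically smaller than $\chi_n^2$. Hence

$$\mathrm E(n-|y|^2)_+\le s\Theta'(s)+\sqrt{2n}\le C_1t\sqrt d$$

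for an absolute constant $C_1$. Thus $|y|^2\ge n-2C_1t\sqrt d$ with probability at least $1/2$. On that event $y/|y|\in K_\tau$, where

$$\tau=s\,(n-2C_1t\sqrt d)^{-1/2}=\rho+O(L/d).$$

A uniform unit vector therefore lies in $K_\tau$ with probability at least $\Phi(t)^k/2$. Multiplying over $k$ gives the bound for $V(\tau)$.

The map $Q\mapsto(Q+\tau J)/(1+\tau)$ sends $\{Q:\min Q_{ij}>-\tau\}$ into $\mathcal R_d^+$ and has Jacobian $(1+\tau)^{-N}$. Hence $h\le N\tau+N\psi(t)+d\log2$. □

### 3.2. Upper bound with remainder terms

For $0\le k<d$, let $\nu_k$ be the conditional law of $X_{k+1}$ given $X_1,\ldots,X_k$, and let $b_k$ be its mean. For $i\le k$, put $x_{ki}=\langle b_k,U_i\rangle$, and let $r_{ki}$ be the point of $[t-1/t,t+1/t]$ nearest to $x_{ki}$. Let $\pi_k$ be the law with density proportional to

$$\exp(-|y-b_k|^2/2)\prod_{i\le k}g_{r_{ki}}(\langle y,U_i\rangle).$$

It is strongly log-concave, and $\pi_0=\nu_0=\gamma$.

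**Theorem 1.** *We have $-\log p_d=H+O(dL^4)$. Moreover,*

$$\|R_{12}\|_q\le Cq\sqrt{L/d}\quad(q\ge1),\tag{3}$$

$$\sum_{k<d}\mathrm E\big\{|b_k-F_k|^2+\mathrm{KL}(\nu_k\|\pi_k)\big\}\le CdL^4,\tag{4}$$

$$N^{-1}\sum_{1\le i\le k<d}\mathrm E|x_{ki}-t|\le Cd^{-1/4}L^{7/4}.\tag{5}$$

**Proof.** Write $\gamma_b$ for $\gamma$ translated by $b$. The chain rule for relative entropy gives

$$h=\sum_{k<d}\mathrm E\,\mathrm{KL}(\nu_k\|\gamma)=\frac12\sum_{k<d}\mathrm E|b_k|^2+\sum_{k<d}\mathrm E\,\mathrm{KL}(\nu_k\|\gamma_{b_k}).\tag{6}$$

*Step 1. The first sum.* All $x_{ki}$ have the same expectation $\bar x=\bar\rho\,\mathrm E\chi_n\ge\bar\rho\sqrt d$. For $k\ge1$, (1) gives

$$\mathrm E|b_k|^2-\mathrm E|b_k-F_k|^2=2\sqrt d\,\bar x-\mathrm E|F_k|^2\ge\sqrt d\,\bar x-d/k.$$

Therefore

$$\frac12\sum_k\mathrm E|b_k|^2\ge\frac{N\bar x}{\sqrt d}-dL+\frac12\sum_k\mathrm E|b_k-F_k|^2.\tag{7}$$

With (6) and Proposition 1, this shows that $\bar x\le C\sqrt L$, so $\bar\rho\le C\sqrt{L/d}$. The variable $R_{12}$ is positive, and it has a log-concave density because $\mathcal R_d^+$ is convex. Now (F3) gives (3). Taking $q=L$ in (3) shows that $\epsilon=\max(d^{-1/2},\max_{i<j}R_{ij})$ satisfies $\mathrm E\epsilon^2\le CL^3/d$.

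*Step 2. The second sum.* Let $\zeta_k=\int\prod_{i\le k}g_{r_{ki}}(\langle y,U_i\rangle)\,d\gamma_{b_k}(y)$. The law $\nu_k$ is supported where every $\langle y,U_i\rangle$ is positive, so

$$\mathrm{KL}(\nu_k\|\gamma_{b_k})=\mathrm{KL}(\nu_k\|\pi_k)-\sum_i\lambda(r_{ki})x_{ki}-\log\zeta_k.$$

Apply Lemma 2 to $\zeta_k$, with $S$ the leading $k\times k$ block of $R$. Writing $T_r(x)=\psi(r)-\lambda(r)(x-r)$ for the tangent to $\psi$ at $r$, we get

$$\mathrm{KL}(\nu_k\|\gamma_{b_k})\ge\mathrm{KL}(\nu_k\|\pi_k)+\sum_iT_{r_{ki}}(x_{ki})-C\epsilon^2dL.$$

Put $\omega(u)=\min(u^2,|u|/t)$. For $x=x_{ki}$ and $r=r_{ki}$, (2) gives

$$T_r(x)-T_t(x)=\int_t^r\psi''(u)(x-u)\,du\ge c\rho\,|r-t|\,|x-t|=c\rho\,\omega(x-t).$$

*Step 3. Combination.* The terms involving $\bar x$ almost cancel:

$$\frac{N\bar x}{\sqrt d}+NT_t(\bar x)=H+N\{d^{-1/2}-\lambda(t)\}(\bar x-t)=H+O(d\sqrt L).$$

Hence (6), (7) and Step 2 yield

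$$h\ge H-CdL^4+\sum_k\mathrm E\Big\{\tfrac12|b_k-F_k|^2+\mathrm{KL}(\nu_k\|\pi_k)+c\rho\sum_{i\le k}\omega(x_{ki}-t)\Big\}.$$

Comparison with Proposition 1 proves the volume formula and (4). It also bounds the average of $\mathrm E\,\omega(x_{ki}-t)$ by $Cd^{-1/2}L^{7/2}$. Since $|u|\le\omega(u)^{1/2}+t\,\omega(u)$, Jensen's inequality gives (5). □

### 3.3. The smallest correlation

Let $f$ be the density of $R_{12}$.

**Proposition 2.** *With $\delta=Cd^{-1/2}L^{7/2}$, we have $1-\delta\le f(0+)\le1$ and*

$$(1-x)^N\le\Pr\big(\min_{i<j}R_{ij}>x\big)\le e^{-(1-\delta)Nx},\qquad0\le x<1.$$

*In particular, $N\min_{i<j}R_{ij}$ converges in distribution to a standard exponential variable.*

**Proof.** The set $(1-x)\mathcal R_d^++xJ$ lies in $\mathcal R_d^+$ and its entries exceed $x$. This gives the lower bound. (The analogous contraction towards $I$ is used in [4] for the smallest eigenvalue.)

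The probability in question is $V(-x)/V(0)$, and $V$ is log-concave by (F1). Proposition 1 and Theorem 1 give

$$\log\frac{V(-x)}{V(0)}\le-\frac x\tau\log\frac{V(\tau)}{V(0)}\le-\frac x\tau(N\rho-CdL^4)\le-(1-\delta)Nx.$$

Since $\Pr(\min R_{ij}\le x)\le N\Pr(R_{12}\le x)$, letting $x\downarrow0$ gives $f(0+)\ge1-\delta$.

The closure of $\mathcal R_d^+$ has $N$ facets $\{R_{ij}=0\}$, each of area $f(0+)\,\mathrm{vol}(\mathcal R_d^+)$. The pyramids over these facets with apex $J$ have height $1$, so each occupies a fraction $f(0+)/N$ of the volume. Their interiors are disjoint, because $R_{ij}$ is the unique smallest entry inside the pyramid over $\{R_{ij}=0\}$. Hence $f(0+)\le1$. □

**Remark.** Theorem 1 also gives the coverage rate that is simulated in [3, Appendix A.3]. For a fixed ordering, the matrices with a positive C-vine form a fraction $2^{-N}$ of $\mathcal R_d$, and they lie in $\mathcal R_d^+$. The fraction of $\mathcal R_d^+$ covered by all orderings is thus between $2^{-N}/p_d$ and $d!\,2^{-N}/p_d$. It equals $2^{-N}\exp\{H+O(dL^4)\}$, which tends to zero.

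## 4. Distribution of the correlations

This section converts (4) into a one-factor representation of the vectors $X_j$, with common factor $F$.

### 4.1. A sequential coupling

We use the step-by-step coupling familiar from transportation inequalities [8]. Construct triples $(X_j,X_j',G_j)$ successively, and let $\mathcal G_j$ be the $\sigma$-field generated by the first $j$ of them. Given $\mathcal G_{j-1}$, draw $X_j\sim\nu_{j-1}$. Then draw $X_j'\sim\pi_{j-1}$ and $G_j\sim\gamma$, each coupled with $X_j$ as in (F2). The $G_j$ are independent standard normal vectors. Define $\xi_j$ and $\Delta_j$ by

$$\xi_j=X_j'-\mathrm E(X_j'\mid\mathcal G_{j-1}),\qquad X_j=F+\xi_j+\Delta_j.$$

**Proposition 3.** *In this coupling,*

$$\sum_j\mathrm E|\Delta_j|^2\le CdL^4,\qquad\sum_j\mathrm E\big(|X_j-G_j|^2+|\xi_j-G_j|^2\big)\le Cd^{3/2}L^{1/2},\tag{8}$$

$$\mathrm E|F|^2\le C\sqrt{dL},\qquad\mathrm E\big||F|^2-d\rho\big|\le Cd^{1/4}L^{9/4}.\tag{9}$$

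**Proof.** Write

$$\Delta_j=(X_j-b_{j-1}-\xi_j)+(b_{j-1}-F_{j-1})+(F_{j-1}-F).$$

The first bracket is $X_j-X_j'$ minus its conditional mean, so its second moment is at most $2\,\mathrm E\,\mathrm{KL}(\nu_{j-1}\|\pi_{j-1})$. The first bounds in (8) and (9) now follow from (1), (3) and (4).

By (F2) and (6), $\sum_j\mathrm E|X_j-G_j|^2\le2h$. Also $\xi_j-G_j$ is $(X_j'-X_j)+(X_j-G_j)$ minus its conditional mean. This proves the second bound in (8).

Finally, $\langle b_k,F_k\rangle=\sqrt d\,k^{-1}\sum_ix_{ki}$ and $d\rho=\sqrt d\,t$, so

$$\big||F|^2-d\rho\big|\le\frac{\sqrt d}{k}\sum_{i\le k}|x_{ki}-t|+|F|\big(|b_k-F|+|F_k-F|\big)+|b_k-F|\,|F_k-F|.$$

Average over $1\le k<d$ with the weights $k/N\le2/d$. By (1) and (4), the weighted averages of $\mathrm E|b_k-F|^2$ and $\mathrm E|F_k-F|^2$ are at most $CL^4$. Then (5) and the Cauchy–Schwarz inequality complete the proof. □

### 4.2. Gram matrices of residuals

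Fix $0\le k\le d-2$ and put $m=d-k$. Let $\Pi$ project onto $\{X_1,\ldots,X_k\}^\perp$, and identify this space with $\mathbb R^{m+1}$ through a $\mathcal G_k$-measurable orthonormal basis. Let $Y,\Xi,\Gamma,\Delta$ be the matrices with rows $\Pi X_j,\Pi\xi_j,\Pi G_j,\Pi\Delta_j$ for $j>k$. Then $\Gamma$ is an $m\times(m+1)$ standard normal matrix.

**Proposition 4.** *If $m\ge d^{5/6}$, then*

$$\mathrm E\big\|YY^\top-|\Pi F|^2J-\Gamma\Gamma^\top\big\|_F\le C\sqrt m\,d^{3/4}L^{9/4}.$$

**Proof.** By (F2) and successive conditioning, $\mathrm E(e^{\theta u^\top\Xi v}\mid\mathcal G_k)\le e^{\theta^2/2}$ for unit vectors $u,v$. So (F4) gives $\mathrm E\|\Xi\|^2+\mathrm E\|\Gamma\|^2\le Cm$. Since $Y=\mathbf 1(\Pi F)^\top+\Xi+\Delta$, the norm in the statement is at most

$$2\sqrt m\,|F|\,(\|\Xi\|+\|\Delta\|_F)+(\|\Xi\|+\|\Gamma\|)\|\Xi-\Gamma\|_F+2\|\Xi\|\,\|\Delta\|_F+\|\Delta\|_F^2.$$

By Proposition 3 and the Cauchy–Schwarz inequality, the four expectations are at most constant multiples of $\sqrt m\,d^{3/4}L^{9/4}$, $\sqrt m\,d^{3/4}L^{1/4}$, $\sqrt{md}\,L^2$ and $dL^4$. The first dominates. □

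### 4.3. The first tree

**Theorem 2.** *There is a coupling of $R$, uniform on $\mathcal R_d^+$, with $Q$, uniform on $\mathcal R_d$, that is invariant under simultaneous permutation of the variables and satisfies*

$$\mathrm E\|R-\rho J-Q\|_F\le Cd^{1/4}L^{9/4},\qquad\|R_{12}-\rho-Q_{12}\|_2=o(d^{-1/2}).\tag{10}$$

*Moreover, $\mathrm ER_{12}=\rho+O(d^{-3/4}L^{9/4})$ and $d\,\mathrm{Var}(R_{12})\to1$. Any fixed number of distinct variables $\sqrt d\,R_{ij}-t$, $i<j$, converge jointly in distribution to independent standard normal variables.*

**Proof.** Take $k=0$, and let $Q$ be the Gram matrix of the vectors $G_j/|G_j|$. The lengths $|X_i|$ are independent of $R$, and $\mathrm E(|X_i||X_j|-n)^2\le2n$. So (3) gives

$$\mathrm E\|YY^\top-nR\|_F^2\le2n\,\mathrm E\|R\|_F^2\le Cd^2L.$$

The same bound holds for $\Gamma\Gamma^\top-nQ$. Proposition 4 and (9) now give the first part of (10).

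Apply one independent uniform permutation to both matrices. The variables $e_{ij}=R_{ij}-\rho-Q_{ij}$, $i\ne j$, then have a common law, so $\|e_{12}\|_1\le Cd^{-3/4}L^{9/4}$. By (3), $\|e_{12}\|_4\le C\sqrt{L/d}$. Hölder's inequality gives

$$\|e_{12}\|_2\le\|e_{12}\|_1^{1/3}\|e_{12}\|_4^{2/3}=o(d^{-1/2}).$$

The entries $Q_{ij}$, $i<j$, are uncorrelated with mean $0$ and variance $1/n$. The remaining claims follow from this and the central limit theorem for the inner products $\langle G_i,G_j\rangle/\sqrt n$. □

**Remark.** Since $\|Q\|=O_P(1)$, Weyl's inequalities show that the largest eigenvalue of $R$ is $t\sqrt d+O_P(d^{1/4}L^{9/4})$ and that the second is $O_P(d^{1/4}L^{9/4})$.

## 5. Distribution of the partial correlations

Proposition 4 is not accurate enough near the end of the vine. Section 5.1 has a separate argument for those trees, and Section 5.2 combines the two.

### 5.1. The last trees

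Keep the notation $k,m,\Pi,Y$ of Section 4.2, with the basis now chosen as a function of $X_1,\ldots,X_k$.

**Proposition 5.** *For $2\le m\le d$, the conditional law of $Y$ given $X_1,\ldots,X_k$ has expected relative entropy at most $Cm^2\sqrt{L/d}$ with respect to the standard normal law. If $m=o\{(d/L)^{1/4}\}$, the total variation distance between the joint law of the last $m-1$ trees and their joint law under the uniform distribution on $\mathcal R_d$ tends to zero.*

**Proof.** For $0\le s\le\infty$, let

$$K_s=\{y:\langle y,U_i\rangle>0\text{ for }i\le k,\ \ \langle y,U_j\rangle>-s\text{ for }k<j<d\}.$$

Given $X_1,\ldots,X_{d-1}$, the law of $X_d$ is $\gamma(\cdot\mid K_0)$. Let $w_j$ be the conditional density of $\langle X_d,U_j\rangle=|X_d|R_{jd}$ at $0+$. The density $f$ is bounded, so Fatou's lemma and Proposition 2 give

$$\mathrm Ew_j\le f(0+)\,\mathrm E\chi_n^{-1}\le Cd^{-1/2}.$$

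By (F1), $\log\gamma(K_s)$ is concave in $s$. Its derivative at $0$ is $\sum_{k<j<d}w_j$.

By Gaussian integration by parts, the mean of $\gamma(\cdot\mid K_\infty)$ is a nonnegative combination of $U_1,\ldots,U_k$. All correlations are positive, so each $\langle y,U_j\rangle$ has nonnegative mean under this law. With $s=2\sqrt L$, (F2) and a union bound give $\gamma(K_s)\ge(1-1/d)\gamma(K_\infty)$. Therefore

$$\mathrm E\log\frac{\gamma(K_\infty)}{\gamma(K_0)}\le s\sum_{k<j<d}\mathrm Ew_j+\frac2d\le Cm\sqrt{L/d}.$$

The logarithm on the left is the relative entropy of $\gamma(\cdot\mid K_0)$ with respect to $\gamma(\cdot\mid K_\infty)$. Under the latter law, $\Pi y$ is standard normal. So the bound also holds for the expected relative entropy of $\Pi X_d$, given the other vectors, with respect to the standard normal law.

By exchangeability, it holds for each $\Pi X_j$ with $j>k$. By convexity of relative entropy, it still holds when the conditioning is reduced to $X_1,\ldots,X_k,\Pi X_{k+1},\ldots,\Pi X_{j-1}$. The chain rule proves the first assertion.

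The last $m-1$ trees are a function of $Y$, and $Y$ is standard normal in the unrestricted model. The second assertion follows from Pinsker's inequality. □

### 5.2. All trees

Define

$$\alpha_\ell=\tfrac12(d-\ell+1)(1+\mu_\ell),\qquad\beta_\ell=\tfrac12(d-\ell+1)(1-\mu_\ell),$$

and let $\mathcal B_\ell$ be the distribution function of $\mathrm{Beta}(\alpha_\ell,\beta_\ell)$ on $(-1,1)$.

**Theorem 3.** *For $R$ uniform on $\mathcal R_d^+$,*

$$\lim_{d\to\infty}\ \max_{1\le\ell<j\le d}\ \sup_z\big|\Pr(R_{\ell j;1\ldots\ell-1}\le z)-\mathcal B_\ell(z)\big|=0.$$

*If $\ell/\sqrt d\to x\in[0,\infty]$, then $\Pr(R_{\ell j;1\ldots\ell-1}<0)\to\Phi(-1/x)$, read as $0$ at $x=0$ and $1/2$ at $x=\infty$.*

**Proof.** It suffices to treat an arbitrary sequence $\ell=\ell(d)$, and we may pass to subsequences. Put $k=\ell-1$ and $m=d-k$. Choose distinct $i,j>k$ uniformly at random, independently of everything else. By exchangeability,

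$$P=\frac{\langle Y_i,Y_j\rangle}{|Y_i||Y_j|}$$

has the law in question. Let $P_0$ be the same function of $\Gamma$, so that $P_0\sim\mathrm{Beta}(m/2,m/2)$ on $(-1,1)$. We show that, in a suitable coupling,

$$\sqrt m\,(P-\mu_\ell-P_0)\to0\quad\text{in probability}.\tag{11}$$

For any random $m\times m$ matrix $M$ independent of $(i,j)$, we have $\mathrm E|M_{ij}|\le2\,\mathrm E\|M\|_F/m$.

*Case 1: $m<d^{5/6}$.* By Proposition 5 and (F2), $Y$ can be coupled with a standard normal $\Gamma$ so that $\mathrm E\|Y-\Gamma\|_F^2\le Cm^2\sqrt{L/d}$. By (F4),

$$\mathrm E\|YY^\top-\Gamma\Gamma^\top\|_F\le Cm^{3/2}(L/d)^{1/4}+Cm^2(L/d)^{1/2}=o(m^{3/2}).$$

Thus $\langle Y_i,Y_j\rangle=\langle\Gamma_i,\Gamma_j\rangle+o_P(\sqrt m)$ and $|Y_i|=|\Gamma_i|+o_P(\sqrt m)$. Also $\sqrt m/|\Gamma_i|=O_P(1)$ and $\sqrt m\,\mu_\ell\le\sqrt m/k\to0$. This gives (11).

*Case 2: $m\ge d^{5/6}$.* Use the coupling of Section 4.1. Proposition 4 gives

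$$\langle Y_i,Y_j\rangle=|\Pi F|^2+\langle\Gamma_i,\Gamma_j\rangle+o_P(\sqrt m).$$

By (8), both $|Y_i|$ and $|\Gamma_i|$ are $\sqrt m\{1+O_P(d^{-1/13})\}$. Since $\sqrt m\,\mu_\ell\le t$, (11) will follow from

$$|\Pi F|^2=m\mu_\ell+o_P(\sqrt m).\tag{12}$$

For $k=0$, this follows from (9). If $k/\sqrt d\to\infty$, then $\Pi F_k=0$ and (1) give $\mathrm E|\Pi F|^2\le m/k=o(\sqrt m)$. As $m\mu_\ell\le m/k$, (12) holds in this case too.

It remains to treat $1\le k=O(\sqrt d)$. Put

$$a_p=d^{-1}-\mu_\ell\,1(p\le k),\qquad v=\sum_{p=1}^da_pU_p.$$

Then $\Pi F=\sqrt d\,\Pi v$. Let $R_{[k]}$ be the leading $k\times k$ block of $R$, and let $y$ consist of the first $k$ coordinates of $Ra$. We have

$$|\Pi v|^2=a^\top Ra-y^\top R_{[k]}^{-1}y.\tag{13}$$

This depends only on $R$, so we may use the coupling of Theorem 2. Write $R=I+\rho J+A$, where $A_{pp}=-\rho$ and $A_{pq}=Q_{pq}+e_{pq}$ for $p\ne q$. Direct calculation gives

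$$a^\top(I+\rho J)a=\mu_\ell+O(1/d),\qquad\{(I+\rho J)a\}_p=1/d\quad(p\le k).$$

Furthermore $\sum_p|a_p|\le2$, $\max_p|a_p|\le2\rho$ and $|a|^2\le2\rho$. The entries of $Q$ above the diagonal are uncorrelated, so (10) gives

$$\|a^\top Aa\|_2\le(\rho+\sqrt{2/n})\,|a|^2+4\|e_{12}\|_2=o(d^{-1/2}),$$

$$\|(Aa)_p\|_2\le2\rho^2+|a|/\sqrt n+2\|e_{12}\|_2=o(d^{-1/2}).$$

Hence $a^\top Ra=\mu_\ell+o_P(d^{-1/2})$ and $|y|^2=o_P(k/d)=o_P(d^{-1/2})$.

By (F4), $\|Q_{[k]}-I\|=o_P(1)$. The entries $e_{pq}$ in this block have expected sum of squares at most $k^2\|e_{12}\|_2^2=o(1)$. So the smallest eigenvalue of $R_{[k]}$ is at least $1-o_P(1)$. Now (13) gives $|\Pi F|^2=d\mu_\ell+o_P(\sqrt d)$. Since $(d-m)\mu_\ell\le1$, this proves (12), and hence (11).

*Conclusion.* The density of $\sqrt m\,P_0$ is bounded uniformly in $m\ge2$. So (11) implies that the Kolmogorov distance between $P$ and $\mu_\ell+P_0$ tends to zero.

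Note that $\mu_\ell\to0$. If $m$ is constant, the law of $\mu_\ell+P_0$ and $\mathcal B_\ell$ both tend to $\mathrm{Beta}(m/2,m/2)$. If $m\to\infty$, both tend to the standard normal law after subtraction of $\mu_\ell$ and multiplication by $\sqrt m$. The limits are continuous, which proves the first assertion.

The second follows from (11), the symmetry of $P_0$, and the limit $\sqrt m\,\mu_\ell\to1/x$. □

### 5.3. Comparison with simulations in small dimensions

The Beta means satisfy $\mu_{\ell+1}=\mu_\ell/(1+\mu_\ell)$. This is the recursion (7) of [3] for a constant mean correlation, in the case where the partial correlations have no variance.

Table 1 starts this recursion from the simulated first-tree means in [3, Table 8]. It reproduces the other simulated means to within $0.01$. The formula for $\rho$ and the parameter sum $d-\ell+1$ are large-$d$ statements and should not be used in these dimensions.

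**Table 1.** Simulated means from [3], with the values from the recursion in parentheses.

| $d$ | tree 1 | tree 2 | tree 3 | tree 4 | tree 5 |
|---|---|---|---|---|---|
| 4 | 0.438 | 0.301 (0.305) | 0.225 (0.233) | | |
| 5 | 0.415 | 0.291 (0.293) | 0.225 (0.227) | 0.179 (0.185) | |
| 6 | 0.396 | 0.284 (0.284) | 0.221 (0.221) | 0.180 (0.181) | 0.145 (0.153) |

## 6. Discussion

In high dimensions, conditioning a uniform correlation matrix to be positive acts mainly by creating one weak common factor. The correlations move by about $\sqrt{\log d}$ standard deviations, and their spread is unchanged to first order. Each tree of the C-vine removes part of the factor. Once the tree level is much larger than $\sqrt d$, an individual partial correlation has asymptotically the same law as without the restriction.

Theorem 3 gives an asymptotic justification for the Beta fits in [3], and it supplies target values in dimensions that rejection sampling cannot reach. It concerns marginal distributions. Independent draws from these Beta laws need not give a positive matrix, so the theorem does not provide an exact sampler. Other LKJ distributions restricted to $\mathcal R_d^+$ have not been treated, and the logarithmic powers in the error terms have not been optimized.

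## Appendix. Proofs of the normal inequalities

### A.1. Proof of Lemma 1

Define $\Psi$ on $(0,\infty]$ by $\Psi\{r+\lambda(r)\}=\psi(r)-\lambda(r)^2/2$ and $\Psi(\infty)=0$. It is continuous, and $\Psi'\{r+\lambda(r)\}=-\lambda(r)$, so $\Psi\ge0$. Mills' ratio shows that $\Psi(0+)=\infty$. Since $\Pr(Z\le0)>0$, the function

$$D(x)=\log\Pr(Z\le x)+\sum_i\Psi(x_i)$$

attains its minimum on $(0,\infty]^k$. We show that a minimizer has no finite coordinate. Then $D\ge0$, which implies the lemma.

Suppose otherwise, and discard the infinite coordinates. Write $x_i=r_i+\lambda(r_i)$, and let $f_i$ be the density of $Z_i$ given $Z\le x$. Stationarity gives

$$w_i:=f_i(x_i)=\partial_i\log\Pr(Z\le x)=\lambda(r_i)>0.$$

The density $f_i^*(z)=\phi(z-w_i)/\Phi(r_i)$ on $(-\infty,x_i]$ has mean zero and equals $w_i$ at $x_i$. By (F1), $\log(f_i/f_i^*)$ is concave, and it vanishes at $x_i$. So $\{f_i\ge f_i^*\}$ is an interval with right endpoint $x_i$. It follows that $f_i$ is stochastically at least as large as $f_i^*$, and $\mathrm E(Z_i\mid Z\le x)\ge0$.

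Gaussian integration by parts gives $\mathrm E(Z\mid Z\le x)=-Sw$. Hence $w^\top Sw\le0$, which contradicts positive definiteness. □

### A.2. Proof of Lemma 2

The proof interpolates between $I$ and $S$, and maximizes over $x$ at each stage. The maximization removes the terms that would otherwise involve $\|S\|$.

*Step 1. Interpolation.* Put $A=S-I$ and $a_i=\lambda(r_i)$. For $0\le s\le1$, let $\Theta(s,x)$ be the left side of the inequality when the covariance is $I+sA$. The function $e^{\Theta}$ is the convolution of an integrable function with a nondegenerate normal density. It is smooth, and it tends to zero as $|x|\to\infty$, uniformly in $s$. Hence $M(s)=\max_x\Theta(s,x)$ is Lipschitz. At almost every $s$, $M'(s)=\partial_s\Theta(s,x)$ for any maximizer $x$.

At $s=0$ the maximizer is $x_i=r_i+a_i$, and

$$M(0)=-\sum_i\{\psi(r_i)+a_ir_i+a_i^2/2\}.$$

For $0<s<1$, put

$$\sigma=\sqrt{1-s},\qquad\Lambda=\sqrt{\log(d/\sigma^2)},\qquad\kappa=2\Lambda/\sigma.$$

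Since $\int_0^1\kappa\Lambda\,ds=4(L+2)$, it is enough to prove

$$|M'(s)|\le C\epsilon^2d\,\kappa\Lambda.\tag{14}$$

We have $I+sA=sS+\sigma^2I$. Integrating out the independent part gives

$$e^{\Theta(s,x)}=\mathrm E\exp\sum_jv_j(x_j+\sqrt s\,Z_j),\qquad v_j(u)=-a_ju+\tfrac12a_j^2\sigma^2+\log\Phi(u/\sigma-a_j\sigma).$$

Let $q_j(u)=v_j'(u)+a_j=\sigma^{-1}\lambda(u/\sigma-a_j\sigma)>0$. Fix a maximizer $x$. A tilde will denote the law of $Z$ weighted by $\exp\sum_jv_j(x_j+\sqrt sZ_j)$, and $q_j$ is evaluated at $x_j+\sqrt sZ_j$.

Stationarity gives $\tilde{\mathrm E}q_j=a_j$, and integration by parts then gives $\tilde{\mathrm E}Z=0$. The $v_j$ are concave, so (F2) gives $\tilde{\mathrm E}Z_i^2\le1$ and $\tilde{\mathrm E}e^{\theta Z_i}\le e^{\theta^2/2}$. Plackett's identity [16], $\partial_se^\Theta=\frac12\sum_{i,j}A_{ij}\partial_i\partial_je^\Theta$, yields

$$M'(s)=\frac12\sum_{i\ne j}A_{ij}\,\widetilde{\mathrm{Cov}}(q_i,q_j).\tag{15}$$

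*Step 2. A bound on second derivatives.* If $y\le\Lambda$, then $\psi''(y)\le2\Lambda\lambda(y)$. If $y>\Lambda$, then $\psi''(y)\le4\Lambda\phi(\Lambda)\le2\Lambda\sigma/\sqrt d$. Thus

$$0\le-v_j''\le\kappa\,(q_j+d^{-1/2}).$$

For any normal vector $Z'$, the function $u\mapsto\log\mathrm E\exp\sum_jv_j(u_j+Z_j')$ is concave by (F1). Its negative Hessian is $\mathcal H=\mathrm{diag}(-\mathrm Ev_j'')-\mathrm{Cov}(q)$, with moments taken under the corresponding weighted law. Therefore

$$0\preceq\mathcal H,\qquad\mathcal H+\mathrm{Cov}(q)\preceq\kappa\,\mathrm{diag}(\mathrm Eq_j+d^{-1/2}).\tag{16}$$

In particular, $\widetilde{\mathrm{Var}}(q_i)\le4\kappa/\sqrt d$ and $\widetilde{\mathrm{Var}}(\sum_jq_j)\le4\kappa\sqrt d$.

*Step 3. The case $\epsilon\kappa\Lambda>1$.* The $q_j$ are positive, so $|\widetilde{\mathrm{Cov}}(q_i,q_j)|\le\tilde{\mathrm E}q_iq_j+a_ia_j$. Then (15) gives

$$2|M'(s)|\le\epsilon\Big\{\widetilde{\mathrm{Var}}\Big(\sum_jq_j\Big)+2\Big(\sum_ja_j\Big)^2\Big\}\le\epsilon(4\kappa\sqrt d+18d).$$

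As $\epsilon\sqrt d\ge1$ and $\Lambda\ge1$, this implies (14).

*Step 4. The case $\epsilon\kappa\Lambda\le1$.* Fix $i$ and define

$$W(z)=\sqrt d+\sum_{j\ne i}\tilde{\mathrm E}(q_j\mid Z_i=z),\qquad\varphi(z)=\sum_{j\ne i}A_{ij}\,\tilde{\mathrm E}(q_j\mid Z_i=z).$$

Under the unweighted law, $Z_j=A_{ij}Z_i+Z_j^\perp$ for $j\ne i$, where $Z^\perp$ is independent of $Z_i$. Apply (16) to $Z'=\sqrt sZ^\perp$ at the point $u_j=x_j+\sqrt s\,A_{ij}z$. The resulting matrix satisfies

$$0\le y^\top\mathcal Hy\le\kappa W(z)\max_jy_j^2\quad\text{for all }y.$$

With $A_i=(A_{ij})_{j\ne i}$, we have $W'=-\sqrt s\,\mathbf 1^\top\mathcal HA_i$ and $\varphi'=-\sqrt s\,A_i^\top\mathcal HA_i$. The Cauchy–Schwarz inequality gives

$$|W'|\le\epsilon\kappa W\le W/\Lambda,\qquad|\varphi'|\le\epsilon^2\kappa W.$$

In particular, $W(z)\ge W(0)e^{-|z|}$. Since $\tilde{\mathrm E}W(Z_i)\le4\sqrt d$ and $\tilde{\mathrm E}|Z_i|\le1$, Jensen's inequality gives $W(0)\le4e\sqrt d$. Consequently

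$$|\varphi(z)-\varphi(0)|\le C\epsilon^2\kappa\sqrt d\,|z|\,e^{|z|/\Lambda}.$$

The variable $q_i$ is a function of $Z_i$, so

$$\Big|\sum_{j\ne i}A_{ij}\widetilde{\mathrm{Cov}}(q_i,q_j)\Big|=\big|\tilde{\mathrm E}[(q_i-a_i)\{\varphi(Z_i)-\varphi(0)\}]\big|\le C\epsilon^2\kappa\sqrt d\;\tilde{\mathrm E}\big(|q_i-a_i|\,|Z_i|\,e^{|Z_i|/\Lambda}\big).$$

In the last expectation, the event $|Z_i|\le3\Lambda$ contributes at most $6e^3\Lambda a_i\le C\Lambda/\sqrt d$. By Hölder's inequality, its complement contributes at most

$$(4\kappa/\sqrt d)^{1/2}\,\big(\tilde{\mathrm E}Z_i^4e^{4|Z_i|}\big)^{1/4}\,\big(2e^{-9\Lambda^2/2}\big)^{1/4}\le C\sqrt\kappa\,\sigma^2/d\le C\Lambda/\sqrt d.$$

Each index $i$ thus contributes at most $C\epsilon^2\kappa\Lambda$ to (15). Summing over $i\le k\le d$ proves (14). □
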